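# BEAM SEARCH FOR NEAREST NEIGHBOR WITH TWO POINTERS PER POINT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that ordinary beam search solves the nearest neighbor problem in general $n$-point metric spaces on a graph of out-degree two, whose vertices are the data points. The degree is two whatever the dimension, the accuracy, or the aspect ratio $\Delta$. If the data has doubling dimension $\dim$, a beam of width $(1/\epsilon)^{O(\dim)}$, independent of $n$ and $\Delta$, returns a $(1+\epsilon)$-approximate nearest neighbor of every query after $(1/\epsilon)^{O(\dim)}\log\Delta$ distance evaluations. If the data and the query have expansion constant $c$, a beam of width $c^{O(1)}$ returns the exact nearest neighbor after $c^{O(1)}\log n$ evaluations. Earlier graphs with worst-case guarantees have degree exponential in the dimension, which is unavoidable for greedy search. We also prove that, for small $\epsilon$, our width is optimal up to a polynomial on every finite metric space.

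## 1. INTRODUCTION

In nearest neighbor search, a set $S$ of $n$ points from a metric space $(X,d)$ is indexed so that the points closest to a query $q\in X$ can be found quickly. This is possible when $S$ has low intrinsic dimension, at a cost exponential in that dimension. The *cover tree* of Beygelzimer, Kakade and Langford [BKL06] shows that none of this cost has to be paid in space. It keeps one parent per point, where a navigating net [KL04a] keeps exponentially many links, and it compensates by carrying a set of candidates during the query. Elkin and Kurlin [EK23] later repaired its runtime analysis, and Cole and Gottlieb [CG06] obtained dimension-free space with logarithmic time in doubling metrics.

Practice has since moved from trees to graphs, such as HNSW [MY20] and DiskANN [SDK+19]. These store a directed graph on $S$ and answer queries by *beam search*, which keeps the $b$ best points seen so far and repeatedly follows the edges of the best one not yet expanded. They are used in the spirit of the cover tree: the degree is capped at a small number, and hard data is handled by raising $b$.

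The theory of graph search does not support this usage. Its worst-case guarantees [AM93, IX23, LT25, HRR26, GHSV26] require degree exponential in the dimension. Lu and Tao [LT25] prove that greedy search (the case $b=1$) from an arbitrary start needs about $((1/\epsilon)^{\dim}+\log\Delta)\,n$ edges, and they conclude that space is an inherent defect of the approach.

It has been unclear how much a wider beam helps. The analyses of beam search in [GKSW25, AS26] use graphs on which greedy search already works. For uniform random points on a sphere, Prokhorenkova and Shekhovtsov [PS20] show that a beam lowers the base of the exponential in the degree. In the worst case, beam search can need width linear in $n$ on navigable graphs [ADG+25] and on the graph of [HRR26], and both papers use a different search rule.

We show that the guarantee of the cover tree holds for graph search, with the search rule unchanged. Two pointers per point suffice in every metric space, and the dimension is paid for only in the width of the beam. The graph has no auxiliary vertices, and the search reads nothing but adjacency lists and distances to the query.

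### 1.1. Measures of Dimension.

Let $B(p,r)=\{x\in S: d(p,x)\le r\}$, and let $r_k$ be the distance from the query to its $k$th nearest point of $S$ (infinite if $k>n$). The *aspect ratio* of a set is its diameter divided by its smallest interpoint distance. That of $S$ is $\Delta$. We assume $n\ge2$ and read $\log\Delta$ as at least 1.

Let $P(t)$ be the largest size of a subset of $S$ with aspect ratio at most $t$. Throughout, $0<\epsilon\le 1/4$, and our parameter is the *packing number*
$$N=P(1/\epsilon)\ge 2 .$$

A ball of radius $R$ contains at most $P(2R/s)$ points that are pairwise at least $s$ apart. Hence any subset of the ball is covered by $P(2R/s)$ balls of radius $s$ centered in that subset.

Take a set with smallest distance $\mu$ and diameter at most $st\mu$, and cover it by balls of radius $t\mu/2$ around a maximal $t\mu/2$-separated subset. This shows
$$P(st)\le P(2s)\,P(t)\qquad(s,t\ge1). \tag{1}$$
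Thus $P(2t)\le P(4)P(t)\le NP(t)$, and $P(C/\epsilon^j)=N^{O(1)}$ for all constants $C$ and $j$.

The packing number is controlled by both usual notions of dimension.

* The *doubling dimension* $\dim$ is the least number such that every ball of $S$ is covered by $2^{\dim}$ balls of half the radius. It satisfies $2^{\dim}\le N\le(4/\epsilon)^{\dim}$.
* The *expansion constant* [KR02] of a finite set is the least $c\ge2$ such that doubling the radius of a ball centered in the set multiplies its size by at most $c$. If $S$ lies in a set with expansion constant $c$, then $P(4)\le c^4$. Indeed, if a subset has smallest distance $\mu$ and diameter at most $4\mu$, the balls of radius $\mu/3$ around its points are disjoint, and four doublings of the smallest one contain them all.

### 1.2. New Results.

**Theorem 1.1.** (*Main Theorem*) *For every $S$ and $\epsilon$ there are an acyclic graph on $S$ of out-degree at most two, a start vertex, and a number $b_0=N^{O(1)}$ such that the following hold for every query $q\in X$, every width $b\ge b_0$, and every $k\le\min(b,n)$.*

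1. *The $k$th point returned by beam search is within $(1+\epsilon)r_k$ of $q$.*
2. *If $b>|B(q,(1+\epsilon)r_k)|$, the first $k$ points returned are exact nearest neighbors.*
3. *The search evaluates at most $bN^{O(1)}\log\Delta$ distances.*
4. *Suppose $\epsilon=1/4$ and $S\cup\{q\}$ has expansion constant $c$. Then $b_0=c^{O(1)}$, and the width $\max(b_0,\lfloor ck\rfloor+1)$ gives the exact $k$ nearest neighbors after $c^{O(1)}\log n+O(c^2k)$ distance evaluations.*

*The graph can be built deterministically in time $N^{O(1)}n\log\Delta$.*

The table compares graphs for $(1+\epsilon)$-approximate search, writing $E$ for $(1/\epsilon)^{O(\dim)}$.

| | This paper | [IX23, LT25] | [HRR26] | [GHSV26] |
|---|---|---|---|---|
| Edges | $<2n$ | $En\log\Delta$ | $En$ | $En$ |
| Search rule | beam | greedy | modified walk | walk with auxiliary structures |
| Query | $E\log\Delta$ | $E\log^2\Delta$ | $E\log\Delta$ | $E\log n$ |

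The number of edges can be lowered to $(1+\delta)n$ at a cost polynomial in $1/\delta$. The factor $\log\Delta$ is necessary for beam search on any graph (Theorem 4.2).

The width is close to optimal on each individual dataset. For $\epsilon\le1/16$, if beam search of width $b$ answers all queries on some graph of out-degree $D$, then $(b+1)(D+1)>N^{1/3}$ (Theorem 4.1). So, up to constant factors, the least width that works at out-degree two is $N^{\Theta(1)}$ for every $S$.

We also give a simple randomized variant of out-degree three (Section 2.3). It is built without knowing $\epsilon$ and can be searched from any vertex. Its width depends on $\Delta$, and it succeeds on each query with high probability.

These are theorems about graphs designed for the purpose. We make no claim about the graphs that HNSW or DiskANN build, and we have not optimized the exponents.

### 1.3. The Approach.

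A cover tree is searched one level at a time, but beam search knows nothing about levels. It can descend into a wrong cluster, fill its beam there, and discard the only vertex leading to the answer. We therefore arrange that *every* way of descending past a scale near the query reveals the right branch at that scale. Long adjacency lists are written out along paths, and all paths list their targets in one common order. The vertices of these paths are borrowed from dense parts of the data. Where there are too few points to borrow, the targets themselves form the path.

Several tools are borrowed. The sites below form a density net, as in [CDG06]. Nearest parents give clusters an inner ball, as in [HM06]. Charging internal nodes to distinct leaves is familiar from bounded-degree spanners [ADM+95], and adjacency lists ordered by scale appear in [HRR26]. The random pointers of Section 2.3 follow small-world constructions [Kle00, Sli05], and the hard queries of Section 4 are of the kind used in [KL04b].

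## 2. CONSTRUCTING AND SEARCHING A TRACK GRAPH

Algorithm 1 is the standard search. Ties are broken by an arbitrary fixed order. Note that the vertex being expanded is always the nearest of all seen, unexpanded vertices.

---

**Algorithm 1 Beam-Search** (graph $G$, start $s$, query $q$, width $b$)

1. Mark $s$ as *seen*. The *beam* is always the set of the $b$ seen vertices nearest to $q$, or all seen vertices if there are fewer.
2. While the beam contains an unexpanded vertex:
   * (a) let $v$ be the nearest such vertex;
   * (b) *expand* $v$, marking its out-neighbors as seen.
3. Return the beam, sorted by distance to $q$.

---

### 2.1. The Track Graph.

Let $\Gamma=200/\epsilon$, and let $h$ be the least integer with $4^h\ge12\Gamma$. Set
$$K=6P(24\Gamma4^h/\epsilon)+1,\qquad M=2K^2 .$$
Both are $N^{O(1)}$. We will have $b_0\ge M$, so if $n<M$ a directed path through $S$ satisfies Theorem 1.1. Assume $n\ge M$.

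#### 2.1.1. *Sites.*

For $x\in S$, let $f(x)>0$ be the least radius with $|B(x,f(x))|\ge M$, and let $\ell(x)=\lceil\log_4f(x)\rceil$. The function $f$ is 1-Lipschitz. If $f(x)>s$ then $|B(x,s)|<M$, so by covering,
$$\text{a ball of radius }R\text{ has at most }M\cdot P(2R/s)\text{ points with }f>s. \tag{2}$$

Scan $S$ in order of nondecreasing $f$, and make $x$ a *site* if no earlier site is within $4f(x)$ of it. Let $W$ be the set of sites.

**Lemma 2.1.** (*Sites*)

* (a) *Every $x\in S$ has a site $w(x)$ with $f(w(x))\le f(x)$ and $d(x,w(x))\le4f(x)$.*
* (b) *Distinct sites satisfy $d(w,w')>4\max(f(w),f(w'))$. So the balls $B(w,f(w))$ are disjoint, and $|W|\le n/M$.*
* (c) *If $w$ is a site and $x\in B(w,f(w))$, then $f(x)\ge\frac34f(w)$.*

*Proof.* Parts (a) and (b) follow from the scan. In (c), if $w(x)=w$ then $f(x)\ge f(w)$. Otherwise $4f(w)<d(w,w(x))\le f(w)+4f(x)$. □

#### 2.1.2. *Clusters.*

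Build a cover tree on $W$ with base 4. That is, take nested sets $C_i\subseteq C_{i-1}$, where $C_i$ is a maximal subset of $W$ with pairwise distances greater than $4^i$. The parent of a point of $C_{i-1}$ is a nearest point of $C_i$, which is within $4^i$ of it.

The descendants of $u\in C_i$ form a *level-$i$ cluster* with *center* $u$. They lie within $\frac43 4^i$ of $u$. We regard clusters as sets, so one cluster $A$ may occur at an interval of levels, always with the same center $u_A$. Under inclusion the clusters form a tree with root $W$ in which each non-singleton has at least two children. There are fewer than $2|W|$ of them.

For $A\ne W$, let $\mathrm{top}(A)$ be the highest level at which $A$ occurs. All children of a non-singleton $A$ have the same top, which we call $\mathrm{low}(A)$. For a singleton, put $\mathrm{low}(\{w\})=\ell(w)$. Finally, let $\mathrm{top}(W)$ be the least integer exceeding $\mathrm{low}(W)$ and every $\ell(x)$. Thus $A$ is a level-$i$ cluster whenever $\mathrm{low}(A)<i\le\mathrm{top}(A)$.

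**Lemma 2.2.** (*Clusters*) *For every cluster $A$:*

* (a) $\mathrm{low}(A)\le\mathrm{top}(A)$, *strictly if $A$ is not a singleton.*
* (b) *Every $w\in A$ has $f(w)\le4^{\mathrm{low}(A)}$ and $d(w,u_A)\le6\cdot4^{\mathrm{low}(A)}$.*
* (c) *Every site within $4^{\mathrm{top}(A)}/6$ of $u_A$ belongs to $A$.*

*Proof.* (a) Only a singleton $A=\{w\}\neq W$ needs proof. In the cover tree, $w\in C_{\mathrm{top}(A)}$ either has another site as its parent or is the parent of another point of $C_{\mathrm{top}(A)}$. That site is within $4^{\mathrm{top}(A)+1}$ of $w$. By Lemma 2.1(b), $f(w)<4^{\mathrm{top}(A)}$.

(b) By (a), low is monotone under inclusion, so $\ell(w)\le\mathrm{low}(A)$. A non-singleton occurs at level $\mathrm{low}(A)+1$, so its radius is at most $\frac{16}{3}4^{\mathrm{low}(A)}$.

(c) Let $i=\mathrm{top}(A)$. The ancestor of the site in $C_{i-1}$ is within $4^i/3$ of it, and hence within $4^i/2$ of $u_A$. By separation, $u_A$ is the unique nearest point of $C_i$ to this ancestor. □

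#### 2.1.3. *Reserves, inline points and packets.*

Each cluster $A$ has a *donor* in $A\cap C_{\mathrm{low}(A)}$. The donor of $\{w\}$ is $w$. The donor of a non-singleton $A$ is the center of a child that does not contain $u_A$. This center lies in $C_{\mathrm{low}(A)}\setminus C_{\mathrm{low}(A)+1}$, so it determines $A$. Hence each site is a donor at most twice.

For a site $w$, cover $B(w,f(w))$ by $P(24/\epsilon)\le K$ balls of radius $\epsilon f(w)/12$. One of them holds at least $2K$ points of $B(w,f(w))$. From these, give a separate set of $K$ points to each cluster whose donor is $w$. This set is the *reserve* of the cluster. Reserves are pairwise disjoint, and by Lemma 2.2(b),
$$\text{the reserve of }A\text{ lies within }7\cdot4^{\mathrm{low}(A)}\text{ of }u_A. \tag{3}$$

Let $x$ be a point in no reserve. As $A$ ranges over the clusters containing $w(x)$, the intervals $[\mathrm{low}(A),\mathrm{top}(A))$ partition $[\ell(w(x)),\mathrm{top}(W))$. The cluster whose interval contains $\ell(x)$ is the *owner* of $x$.

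Call level $i$ *quiet* for $A$ if $\mathrm{low}(A)<i\le\mathrm{top}(A)-h$. The point $x$ is *inline* if $\ell(x)$ is quiet for its owner.

The points that are neither reserved nor inline are grouped into *packets*. Repeatedly pick an ungrouped point $x$, and form a packet with *head* $x$ from the ungrouped points within $\epsilon f(x)/12$ of it. A packet has fewer than $M$ points.

**Lemma 2.3.** (*Diameter Bound*) *If $x$ and $y$ lie in the same reserve or the same packet, then $d(x,y)\le\epsilon f(x)/4$.*

*Proof.* Let $z$ be the donor or the head. Then $d(x,y)\le\epsilon f(z)/6$. Also $f(x)\ge\frac34f(z)$, by Lemma 2.1(c) for a reserve and by the Lipschitz property for a packet. □

#### 2.1.4. *Items and their order.*

Clusters, inline points and packets are called *items*. Each item $Q$ has a level $\mathrm{lev}(Q)$, an *anchor* $a_Q$ and, unless $Q=W$, an owner.

| Item | Level | Anchor | Owner |
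|---|---|---|---|
| cluster $A$ | $\mathrm{top}(A)$ | $u_A$ | the parent of $A$ |
| inline point $x$ | $\ell(x)$ | $x$ | the owner of $x$ |
| packet with head $x$ | $\ell(x)$ | $x$ | the owner of $x$ |

If $Q$ has level $i$ and owner $A$, then Lemmas 2.1(a) and 2.2 give
$$\mathrm{low}(A)\le i<\mathrm{top}(A),\qquad d(a_Q,A)\le4\cdot4^i,\qquad d(a_Q,u_A)\le10\cdot4^i. \tag{4}$$

Color the items of each level $i$ so that items whose anchors are within $2\Gamma4^i$ get different colors. The clusters among them have distinct anchors in $C_i$, and the other anchors have $f>4^{i-1}$. By (2), greedy coloring needs at most $J=(M+1)P(16\Gamma)=N^{O(1)}$ colors, numbered $0,\dots,J-1$. The *time* of an item is the even integer
$$\tau(Q)=2\,(\mathrm{color}(Q)-J\cdot\mathrm{lev}(Q)).$$

We say that a cluster $A$ *watches* an item $Q$ of level $i$ if
$$\tau(Q)>\tau(A),\qquad i\ge\mathrm{low}(A),\qquad d(u_A,a_Q)\le\Gamma4^i.$$
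The first condition implies $i\le\mathrm{top}(A)$. By the coloring, the items watched by $A$ have distinct times. By (4), every item other than $W$ is watched by its owner.

**Lemma 2.4.** (*List Bound*) *An inline point is watched only by its owner. A cluster watches fewer than $K$ items that are not inline.*

*Proof.* We first make an observation. Suppose that $i$ is quiet for $A$, and that $A'$ is a cluster with $\mathrm{low}(A')\le i\le\mathrm{top}(A')$ containing a site within $2\Gamma4^i$ of $u_A$. Then $A'=A$. Indeed, $2\Gamma4^i\le4^{\mathrm{top}(A)}/6$, so the site lies in $A$ by Lemma 2.2(c), and the two clusters are nested. If $A'\subsetneq A$, then $\mathrm{top}(A')\le\mathrm{low}(A)<i$. If $A\subsetneq A'$, then $\mathrm{low}(A')\ge\mathrm{top}(A)>i$. Both are impossible.

Let $x$ be inline, with level $i$ and owner $A$. If $A'$ watches $x$, then $d(u_{A'},u_A)\le(\Gamma+10)4^i$, so $A'=A$. This proves the first statement.

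Next let $A$ watch an item $Q$ whose level $i$ is quiet for $A$. By (4), the owner of $Q$ contains a site within $(\Gamma+4)4^i$ of $u_A$, so the owner is $A$. Then $Q$ is not a cluster, since the children of $A$ have level $\mathrm{low}(A)$. It is not a packet, since its head would have been inline. So $Q$ is inline.

Every other item watched by $A$ therefore has its level in $(i-h,i]$ for $i=\mathrm{low}(A)$ or $i=\mathrm{top}(A)$, and its anchor within $\Gamma4^i$ of $u_A$. Fix one of these two values of $i$, and write $P^*=P(24\Gamma4^h/\epsilon)$.

The heads of the packets in question are more than $\epsilon4^{i-h}/12$ apart, so there are at most $P^*$ packets. The clusters in question lie within $(\Gamma+2)4^i$ of $u_A$. They form a laminar family of unions of at most $P^*$ clusters of level $i-h$, so there are at most $2P^*$ of them. The total over both values of $i$ is at most $6P^*<K$. □

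#### 2.1.5. *The edges.*

---

**Algorithm 2 Connect** (items)

1. For each packet, join its points into a directed path that starts at its head. This path is its *body*. An inline point is its own head and body.
2. For each cluster $A$:
   * (a) For each non-inline item $Q$ watched by $A$, choose a different point of the reserve of $A$ as a *switch* for $Q$.
   * (b) Join the remaining reserve points into a directed path. This is the *body* of $A$, and its first vertex is the *head* of $A$.
   * (c) Extend the path by one vertex for each item watched by $A$, in order of increasing time: the item itself if it is inline, and its switch otherwise. The whole path is the *track* of $A$.
3. Add a *link* from every switch for $Q$ to the head of $Q$.
4. Return the graph, with the head of $W$ as start vertex.

---

By Lemma 2.4, each reserve is large enough and leaves a nonempty body. Every point of $S$ lies on exactly one track or packet.

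For the analysis we give vertices levels and times. A vertex in the body of $Q$ has level $\mathrm{lev}(Q)$ and time $\tau(Q)$. A switch for $Q$ has level $\mathrm{lev}(Q)$ and time $\tau(Q)-1$. A lower level always means a later time. Time is constant along the edges inside a body and strictly increases along all other edges. By (3) and (4), a vertex $v$ on the track of $A$ satisfies
$$\mathrm{low}(A)\le\mathrm{lev}(v)\le\mathrm{top}(A),\qquad d(v,u_A)\le10\cdot4^{\mathrm{lev}(v)}. \tag{5}$$

**Theorem 2.5.** (*Space Bound*) *The track graph is acyclic, has out-degree at most two, and has fewer than $(1+1/K)n$ edges.*

*Proof.* Acyclicity follows from the times. Tracks and packets are disjoint paths, so they have fewer than $n$ edges in total. Each switch has one more edge, and there are fewer than $2|W|K\le n/K$ switches. □

The construction works with any larger $K$, and all later bounds are polynomial in $K$ and $N$. This gives the variant with $(1+\delta)n$ edges.

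### 2.2. Finding the Nearest Neighbors.

Correctness rests on three structural lemmas. The first says that vertices of high level cannot fill the beam.

**Lemma 2.6.** (*Sparsity Bound*) *There is a number $b_0=N^{O(1)}$, with $b_0\ge M$, such that for every $\sigma>0$, every ball of radius $160\sigma/\epsilon$ contains fewer than $b_0$ vertices $v$ with $4^{\mathrm{lev}(v)}\ge\sigma$.*

*Proof.* Let $j=\lceil\log_4\sigma\rceil$. We count the vertices of level at least $j$ in a ball of radius $R=160\cdot4^j/\epsilon$. Those outside the reserves have $f>4^{j-2}$, so (2) bounds their number by $N^{O(1)}$.

It remains to bound the number of clusters $A$ with $\mathrm{top}(A)\ge j$ whose reserve meets the ball, since each contributes at most $K$ vertices.

If $\mathrm{low}(A)<j$, then $A$ is a level-$j$ cluster. By (3), its center is a point of $C_j$ within $R+7\cdot4^j$ of the center of the ball. There are $N^{O(1)}$ such points.

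If $\mathrm{low}(A)\ge j$, then the donor of $A$ lies in $C_j$. By Lemma 2.1(b), reserve points from distinct donors $w,w'\in C_j$ are at least $d(w,w')/2>4^j/2$ apart. So there are $N^{O(1)}$ such donors, each serving at most two clusters. □

The second lemma says that no path can pass the time of a nearby item without revealing it.

**Lemma 2.7.** (*No Bypass*) *Let $Q$ be an item of level $i$, and let $v'\to v$ be an edge with*
$$\tau(v')<\tau(Q)\le\tau(v),\qquad d(v,a_Q)\le(\Gamma-10)4^i.$$
*Then $v'$ has an edge to the head of $Q$. If $Q$ is inline, then $v=Q$.*

*Proof.* The edge is not inside a packet, because its ends have different times.

Suppose it is a link to the head of $Q'$. Then $\tau(Q')-1<\tau(Q)\le\tau(Q')$, so $Q$ and $Q'$ have the same level and color. The head $v$ is within $10\cdot4^i$ of $a_{Q'}$, so $d(a_Q,a_{Q'})\le\Gamma4^i$. The coloring forces $Q'=Q$. In particular $Q$ is not inline, and the lemma holds.

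Otherwise the edge lies on the track of a cluster $A$. Then $\tau(A)\le\tau(v')<\tau(Q)$. By (5), we have $\mathrm{low}(A)\le\mathrm{lev}(v)\le i$ and $d(u_A,a_Q)\le\Gamma4^i$. So $A$ watches $Q$. If $Q$ is inline, it is the first vertex of the track with time at least $\tau(Q)$, so it equals $v$. If not, its switch is the last vertex of the track with time less than $\tau(Q)$, so the switch equals $v'$. □

The *route* to a point $x$ is the directed path from the start to $x$ that enters each track or packet by the link from its owner. It exists because owners watch their items. In particular, every vertex is reachable. The *route items* $Q_0=W,Q_1,\dots,Q_m$ are the items whose heads lie on the route, in order. Their times increase and their levels do not. The vertices strictly between the heads of $Q_{j-1}$ and $Q_j$ belong to the reserve of the owner of $Q_j$. So does the head of $Q_{j-1}$, unless it is inline.

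**Lemma 2.8.** (*Route Bound*) *Let $Q\ne W$ be a route item of $x$, with level $i$ and owner $A$. Then $d(x,a_Q)\le21\cdot4^i$. If $y$ is the head of $Q$ or a reserve point of $A$, then $d(x,y)\le38\cdot4^i$.*

*Proof.* Let $A^*\subseteq A$ be the cluster of the last track on the route. We claim that some site of $A^*$ is within $5\cdot4^i$ of $x$. If $x$ is in the reserve of $A^*$, take its donor $w$, which has $f(w)\le4^{\mathrm{low}(A)}\le4^i$. Otherwise $x$ lies in the body of the inline point or packet $Q_m$. Its head $x'$ has $\ell(x')\le i$, and we take $w(x')$.

Lemma 2.2(b) and (4) now give $d(x,a_Q)\le(5+6+10)4^i$. By (3) and (4), $d(y,a_Q)\le17\cdot4^i$. □

We can now prove the central fact: the search cannot spend long at a given distance while it is missing a substantially closer point.

**Lemma 2.9.** (*Progress*) *Consider any moment between expansions, and a radius $\rho$ with $|B(q,\rho)|\ge M$. Suppose that every seen, unexpanded vertex is at distance at least $\rho$ from $q$, and that some unexpanded point $x$ has $(1+\epsilon)d(q,x)<\rho$. Then fewer than $b_0$ vertices of $B(q,2\rho)$ have been expanded.*

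*Proof.* Suppose otherwise. Put $r=d(q,x)$ and $\sigma=\epsilon\rho/80$. By Lemma 2.6, some expanded vertex $z$ has $4^{\mathrm{lev}(z)}<\sigma$. Let $Q_0,\dots,Q_m$ be the route items of $x$. Let $p$ be the largest index with $4^{\mathrm{lev}(Q_p)}\ge\sigma$, or $p=0$ if there is none.

For $1\le j\le p$, let $v_j$ be the first vertex expanded by the search whose time is at least $\tau(Q_j)$. It exists because $z$ is such a vertex.

*Claim. For $1\le j\le p$, the head of $Q_j$ was seen before $v_j$ was expanded. If $Q_j$ is inline, then $v_j=Q_j$.*

We use induction on $j$. Let $i=\mathrm{lev}(Q_j)$, and consider the moment just before $v_j$ was expanded. The head of $Q_{j-1}$ had been seen, either as the start vertex or by induction. If $Q_{j-1}$ is inline, it had also been expanded, since it equals $v_{j-1}$ and its time is less than $\tau(Q_j)$. The head of $Q_j$ had not been expanded, by the choice of $v_j$.

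Let $y$ be the first vertex of the route, from the head of $Q_{j-1}$ on, that was unexpanded at that moment. It had been seen, and it is either the head of $Q_j$ or a reserve point of the owner of $Q_j$. The search chose $v_j$ while $y$ was available, so Lemma 2.8 gives
$$d(q,v_j)\le d(q,y)\le r+38\cdot4^i.$$
Since $r<\rho\le80\cdot4^i/\epsilon$,
$$d(v_j,a_{Q_j})\le d(v_j,q)+r+d(x,a_{Q_j})\le2r+59\cdot4^i\le(160/\epsilon+59)4^i\le(\Gamma-10)4^i .$$
The vertex $v_j$ is not the start, so it was seen through an edge $v'\to v_j$ from a vertex expanded earlier. By the choice of $v_j$, we have $\tau(v')<\tau(Q_j)$. Lemma 2.7 applies to this edge and proves the claim.

Return to the moment in the statement. The head of $Q_p$ has been seen, and it has been expanded if $Q_p$ is inline. Let $y$ be the first unexpanded vertex of the route from this head on. It exists because $x$ is unexpanded, and it has been seen. There are two cases.

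* The points $x$ and $y$ lie in the same reserve or packet. Since $|B(q,\rho)|\ge M$, we have $f(x)\le r+\rho\le2\rho$. By Lemma 2.3, $d(x,y)\le\epsilon\rho/2$.
* Otherwise, for some $j>p$, the vertex $y$ is the inline point $Q_j$ or a reserve point of the owner of $Q_j$. By Lemma 2.8, $d(x,y)\le38\cdot4^{\mathrm{lev}(Q_j)}<38\sigma\le\epsilon\rho/2$.

In both cases $d(q,y)<\rho/(1+\epsilon)+\epsilon\rho/2\le\rho$, which contradicts the hypothesis. □

**Theorem 2.10.** (*Correctness*) *Run* **Beam-Search** *on the track graph with $b\ge b_0$, and let $\rho$ be the largest distance from $q$ to a returned point. Then every $x\in S$ with $(1+\epsilon)d(q,x)<\rho$ is returned. Moreover, parts 1 and 2 of Theorem 1.1 hold.*

*Proof.* If the final beam has fewer than $b$ vertices, then every seen vertex was expanded, and all of $S$ is returned. Otherwise the beam consists of $b\ge b_0\ge M$ expanded vertices of $B(q,\rho)$. Every seen, unexpanded vertex is outside the beam, so its distance is at least $\rho$. By Lemma 2.9, every $x$ with $(1+\epsilon)d(q,x)<\rho$ has been expanded. Being seen and closer than $\rho$, it is in the beam.

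If $\rho>(1+\epsilon)r_k$, it follows that the first $k$ answers are exact. If not, every answer is within $(1+\epsilon)r_k$. The latter requires $b\le|B(q,(1+\epsilon)r_k)|$. □

The output can certify its own exactness. If the last distance returned exceeds $1+\epsilon$ times the $k$th, then the first $k$ answers are the true nearest neighbors.

### 2.3. A Randomized Variant.

When the width may depend on $\Delta$, a much simpler graph works. In this subsection the sets $C_i$ form a base-4 cover tree on all of $S$. Let $I$ be the set of integers from $\lceil\log_4d_{\min}\rceil$ to $\lceil\log_4\mathrm{diam}(S)\rceil$, where $d_{\min}$ is the smallest interpoint distance. Put $H=|I|=O(\log\Delta)$.

---

**Algorithm 3 Random-Connect** (cover tree on $S$, number of pointers $m$)

1. List $S$ in depth-first order, so that every cluster is an interval. Join consecutive points in both directions.
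2. For each $v\in S$, repeat $m$ times independently:
   * (a) Choose $i\in I$ uniformly, and $j\ge1$ with probability $\frac1{\log_2(j+1)}-\frac1{\log_2(j+2)}$.
   * (b) Sort $B(v,4^i)$ by the highest level at which each point occurs in the tree, highest first. Add an edge from $v$ to the $j$th point, if it exists.

---

**Theorem 2.11.** (*Any Start*) *Fix a query, a start vertex, $\epsilon$, $\delta\in(0,1)$, and $k\le\min(b,n)$. Let $N'=P(344/\epsilon)+2$, and suppose*
$$mb\ \ge\ HN'(\log_2N')^2\,\ln(kH/\delta).$$
*With probability at least $1-\delta$, for every $j\le k$ the $j$th point returned by* **Beam-Search** *is within $(1+\epsilon)r_j$ of the query. This remains true if the search is stopped after $bH+k$ expansions.*

*Proof.* Let $g$ be the least integer with $4^g\ge43/\epsilon$. Fix one of the $k$ nearest points $x$, and put $r=d(q,x)$. For $i\in I$, let $Z_i$ be the level-$(i-g)$ cluster containing $x$, and let $z_i$ be its center.

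If $v\in B(z_i,4^i)$, the position of $z_i$ in the sorted list of $B(v,4^i)$ is at most $P(2\cdot4^g)\le N'-2$. So each random pointer of $v$ leads to $z_i$ with probability at least $1/(HN'(\log_2N')^2)$. Reveal the pointers of a vertex only when it is expanded. The probability that $b$ vertices of $B(z_i,4^i)$ are expanded without $z_i$ being seen is then at most $\delta/(kH)$. By a union bound, we may assume that this happens for no $x$ and no $i$.

Let $\rho>(1+\epsilon)r$ be the distance from $q$ to some point of $S$. Let $i(\rho)$ be the least $i\in I$ with $4^i\ge2\rho$, or $\max I$ if there is none. Since $2\rho>d_{\min}$, we have $4^{i}<8\rho$ for $i=i(\rho)$. Thus $Z_i$ has diameter at most $\frac834^{i-g}\le\epsilon\rho/2$, and all its points are closer to $q$ than $\rho$. It follows that $B(q,\rho)\subseteq B(z_i,4^i)$.

The set $Z_i$ is connected by the edges of step 1. So once $b$ vertices of $B(z_i,4^i)$ have been expanded, and for as long as $x$ is unexpanded, $Z_i$ contains a seen, unexpanded vertex. This has two consequences while $x$ is unexpanded.

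* The search cannot end with a full beam of radius $\rho>(1+\epsilon)r$. It cannot end with a smaller beam either, since the graph is strongly connected.
* For each $i$, the search expands at most $b$ vertices whose distance $\rho>(1+\epsilon)r$ has $i(\rho)=i$. So after $bH+k$ expansions, at least $k$ expanded vertices lie within $(1+\epsilon)r$.

When the search stops, therefore, either the $j$ nearest points have all been seen, or at least $k$ seen points lie within $(1+\epsilon)r_j$. □

With $m=1$ the out-degree is three. Only the product $mb$ enters the condition, so pointers and beam slots can be exchanged freely.

## 3. THE RUNNING TIME

We return to the track graph. Each expansion evaluates at most two distances and takes $O(\log b)$ further time, so it suffices to count expansions.

### 3.1. Queries.

**Lemma 3.1.** (*Depth Bound*) *Every directed path in the track graph has at most $N^{O(1)}\log\Delta$ vertices.*

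*Proof.* All values of $f$ lie between $d_{\min}$ and $\mathrm{diam}(S)$. Every cluster $A\ne W$ has $d_{\min}\le4^{\mathrm{top}(A)}<\mathrm{diam}(S)$. So there are $O(\log\Delta)$ levels, each with at most $2J$ times. The vertices of a path that share a time lie in one body, which has at most $M$ vertices. □

Let $L(q)$ be the number of integers $j$ for which the annulus $\{x\in S:2^j<d(q,x)\le2^{j+1}\}$ is nonempty.

**Theorem 3.2.** (*Query Time*) *For $b\ge b_0$, the number of expansions is at most*
$$\min\Big\{\,bN^{O(1)}\log\Delta,\ \ b_0L(q)+|B(q,(1+\epsilon)r_b)|\,\Big\}.$$

*Proof.* Suppose $v$ is first seen during expansion number $t$ and is itself expansion number $t'$. Every vertex expanded in between is preferred to $v$. Since $v$ is in the beam at step $t'$, there are at most $b-1$ of them, so $t'\le t+b$. Following the edges by which vertices were first seen back to the start, we find that $t'$ is at most $b$ times the number of vertices on a directed path. Lemma 3.1 gives the first bound.

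For the second, consider the moment before the expansion of a vertex $v$ with $\rho=d(q,v)>(1+\epsilon)r_b$. Every seen, unexpanded vertex is at distance at least $\rho$, and $|B(q,\rho)|\ge b\ge M$. Since $v$ is in the beam, one of the $b$ nearest points is still unseen. By Lemma 2.9, fewer than $b_0$ vertices of $B(q,2\rho)$ have been expanded. This ball contains the annulus of $v$. Hence each annulus has at most $b_0$ such expansions. □

**Theorem 3.3.** (*Exact Query Time*) *Part 4 of Theorem 1.1 holds.*

*Proof.* Here $N=P(4)\le c^4$, so $b_0=c^{O(1)}$. Take balls in $S\cup\{q\}$. If $0<r_j<\infty$, then $|B(q,\frac58r_j)|\le j$, and so $|B(q,\frac54r_j)|\le cj$. The latter bound is trivial when $r_j$ is zero or infinite. With $j=k$, it shows that the stated width is exact, by Theorem 2.10. With $j=b$, it bounds the last term of Theorem 3.2 by $cb=c^{O(1)}+O(c^2k)$.

To bound $L(q)$ we use the growth bound of [BKL06]: if some point has distance in $(2r,3r]$ from $q$, then $|B(q,4r)|\ge(1+c^{-2})|B(q,r)|$. For each nonempty annulus, choose a point $x$ in it and put $r=d(q,x)/3$. The intervals $[r,4r]$ are disjoint for annuli whose indices differ by at least three. Therefore $(1+c^{-2})^{L(q)/3}\le n+1$, and $L(q)=O(c^2\log n)$. □

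### 3.2. Construction.

**Theorem 3.4.** (*Construction Time*) *A track graph can be built in time $N^{O(1)}n\log\Delta$.*

*Proof.* Working from the top level down, compute nested $4^i$-nets of $S$. Assign each point to a net point within $4^i$, which divides $S$ into cells, and list for each cell the $N^{O(1)}$ cells within $4\Gamma4^i$ of it. As in a navigating net [KL04a], each level is obtained from the previous one by comparing each point with the $N^{O(1)}$ net points in nearby cells. This takes $N^{O(1)}n$ time per level.

Call a set *thin* at level $i$ if it has $N^{O(1)}$ points in each cell. We can list $B(x,2\Gamma4^i)$ for all $x$ in a thin set in total time $N^{O(1)}n$, because each cell is scanned $N^{O(1)}$ times.

By (2), the set $\{x:f(x)>4^{i-1}\}$ is thin at level $i$. Going up through the levels, these lists give the points with $\ell(x)=i$ and their values $f(x)$. After sorting by $f$, they also give the sites and the map $w(\cdot)$. Sorting fits in the bound, since (1) gives $\log n=O(\log N\log\Delta)$.

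The cover tree on $W$ is built in the same way as the nets. Each reserve is found from $M$ points of $B(w,f(w))$ in time $N^{O(1)}$. Owners are found by walking up the tree. Packets, colors and watch lists at level $i$ need only the balls of radius $2\Gamma4^i$ around $C_i$ and around the points with $\ell(x)=i$, and both sets are thin.

The value of $K$ need not be known. Its size is used only to ensure that the reserves exist and are large enough, and both conditions can be checked. So we try $K=2,4,8,\dots$ and keep the first success. □

Theorems 2.5, 2.10 and 3.2–3.4 together prove Theorem 1.1.

## 4. LOWER BOUNDS

As in [KL04b], a query may now be any point that can be added to the metric space $S$. Equivalently, it is a function $g:S\to[0,\infty)$ with
$$|g(x)-g(x')|\le d(x,x')\le g(x)+g(x').$$
Theorem 1.1 covers all such queries, because its graph depends only on $S$ and $\epsilon$.

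These conditions are convex. They also hold for every function with values in $[\mathrm{diam}(S),\mathrm{diam}(S)+d_{\min}]$. By mixing in an arbitrarily small amount of such a function, we can break the ties of a query in any order we choose.

**Theorem 4.1.** (*Width Lower Bound*) *Let $S$ be any finite metric space, and let $\epsilon\le1/16$. Suppose that beam search of width $b$, from a fixed start in a graph on $S$ of out-degree at most $D$, returns a $(1+\epsilon)$-approximate nearest neighbor of every query. Then*
$$(b+1)(D+1)>P(1/(4\epsilon))\ge N^{1/3}.$$

*Proof.* The second inequality follows from (1), since $N\le P(4)^2P(1/(4\epsilon))$ and $1/(4\epsilon)\ge4$.

Let $Y\subseteq S$ have $P(1/(4\epsilon))$ points, smallest distance $\mu$, and diameter $\Lambda\le\mu/(4\epsilon)$. Fix $z\in Y$ and put $R=\Lambda+\mu/2$. For $y\in Y$, define
$$g(x)=\max(R,d(x,z)),\qquad g_y(x)=\min\big(g(x),\ \Lambda+d(x,y)\big).$$
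Both functions are 1-Lipschitz and are at least $d(x,z)$, so both are queries. They agree outside $U_y=\{x:d(x,y)<\mu/2\}$. The sets $U_y$ are disjoint subsets of $U=B(z,R)$, which is the set where $g$ is smallest.

Run the search on $g$, breaking ties in favor of the vertex seen earlier. If it ever sees $b$ vertices of $U$, the first $b$ of them form the beam from then on. At most $b-1+D$ vertices of $U$ have been seen at the end of that expansion, and at most $b$ expansions follow. So in all cases fewer than $(b+1)(D+1)$ vertices of $U$ are seen.

If $|Y|\ge(b+1)(D+1)$, then some $U_y$ is never seen. With the same order on ties, the run on $g_y$ is identical, and it returns only points at distance at least $R$. But $g_y(y)=\Lambda$ and $R\ge(1+2\epsilon)\Lambda$, a contradiction. □

Finally, $\log\Delta$ cannot be replaced by $\log n$ in part 3 of Theorem 1.1. Structures that use the numerical values of distances do achieve this [HM06, CG06, GHSV26], but beam search only compares them.

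**Theorem 4.2.** (*Time Lower Bound*) *For every $n\ge3$ there is an $n$-point space with doubling dimension 1 and $\log_2\Delta=n-2$ with the following property. For any graph, start and width that give a $(1+\epsilon)$-approximate nearest neighbor of every query, some query makes beam search evaluate all $n$ distances.*

*Proof.* Take points $x_1,\dots,x_n$ with $d(x_i,x_j)=2^{\max(i,j)}$ for $i\ne j$. Let $q_j$ be the query $x_j$, perturbed so that ties favor smaller indices. Its only acceptable answer is $x_j$, and it ranks all other points by index. So the run on $q_j$ agrees with the run on $q_1$ until $x_j$ is seen. Hence the run on $q_1$ must see every point. □
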